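\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cost}{\mathbf{sc}}
\newcommand{\regB}{\mathsf{B}}
\newcommand{\regD}{\mathsf{D}}
\newcommand{\shL}{\#\ell}
\newcommand{\shR}{\#r}
\newcommand{\PL}{\mathtt{P}_{\ell}}
\newcommand{\PR}{\mathtt{P}_{r}}

\title{A Short Proof of the Distortion Bounds for Elections with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghodsi, Latifian and Seddighin studied majority elections between two candidates in which voters abstain independently, with probabilities determined by their relative distances to the candidates and a parameter $\beta\in[0,1]$. They showed that the worst distortion $D^*_\beta$ of the expected winner arises with voters at only two points of a line (real multiplicities being allowed), and that the expected distortion is at most $(1+2\alpha)D^*_\beta$ when both candidates expect sufficiently many votes in terms of $\alpha>0$.

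We derive both theorems from one linear inequality, proved voter by voter in an arbitrary metric space. The argument also lowers the number of expected votes that the second theorem requires.
\end{abstract}

\section{Introduction}

In spatial voting, voters and candidates are points of a metric space, and a candidate is judged by its total distance to the voters. The distortion of the winner compares this total with that of the best candidate. Under majority rule it can be arbitrarily close to $3$, even with two candidates on a line \cite{ABP}: let just under half of the voters sit on one candidate, and let the others sit near the midpoint, slightly favoring the other candidate.

The voters who decide this election hardly care about its outcome. Ghodsi, Latifian and Seddighin \cite{GLS} determined how much the distortion drops when such voters tend to stay home. Their proofs transform an election, one or two voters at a time, until it has a simple shape. This paper is about the following question.
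\begin{quote}
Can the bounds be read off from the given election, without transforming it?
\end{quote}

\subsection{Abstention}

The classical accounts of turnout \cite{Downs,RO} explain abstention by indifference between the candidates. A voter may also abstain because both candidates are far from her. Kirchg\"assner \cite{Kir} captures both effects by taking the probability of voting to be the difference of her two distances divided by their sum. The model of \cite{GLS} raises this quotient to a power $\beta\in[0,1]$. The feature that we exploit is that the probability does not change when a voter's two distances are multiplied by the same number.

\subsection{Our Work}

We reprove the main results of \cite{GLS}, for two candidates and every $\beta\in[0,1]$. Theorem numbers in \cite{GLS} refer to its arXiv version.

Let $\Delta$ be the largest distortion among the two-point elections on a line in which the expected votes are tied. Our key lemma says that in \emph{every} election, with the candidates $\ell,r$ at distance $1$,
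\[
\text{cost of }\ell\ \le\ \Delta\cdot\big(\text{cost of }r+\text{expected lead of $r$, if any}\big).
\]
If $\ell$ is the expected winner, there is no lead, and we get the two-point theorem \cite[Theorem 3.1]{GLS}. Otherwise, the lead multiplied by the probability of an upset is at most half a standard deviation. This gives the bound $(1+2\alpha)D^*_\beta$ on the expected distortion \cite[Theorem 4.1]{GLS} as soon as the non-optimal candidate expects $1/(4\alpha^2)$ votes, a weaker hypothesis than the original one.

The proof in \cite{GLS} uses five lemmas on displacing voters, repeated merging of voters, a structure theorem for the expected distortion, and separate arguments for close and lopsided races. A further reduction then handles general metrics. Our two proofs need none of these steps, and they use neither calculus nor the concavity of the participation probability. The structure theorem \cite[Theorem 4.2]{GLS} is a tool that we bypass and do not reprove. The reduction to the line \cite[Theorem 5.1]{GLS} is of independent interest, and we prove it in a few lines.

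There are two by-products, which the main proofs do not use. The minimum of $D^*_\beta$, located numerically in \cite{GLS}, is exactly $\sqrt2$ and is attained at $\beta=1/\sqrt2$. Also, the factor $1+2\alpha$ can be dropped once the non-optimal candidate expects $187$ votes. Only this last statement relies on an outside theorem.

\subsection{Related Work}

Distortion was introduced by Procaccia and Rosenschein \cite{PR}, and its metric version by Anshelevich, Bhardwaj and Postl \cite{ABP}. The closest work is \cite{GLS} itself, which contains the only earlier proofs of these theorems that we know. The two ways in which we rescale a voter onto the line come from its Section~5.

Abramowitz, Anshelevich and Zhu \cite{AAZ} analyze majority rules weighted by preference strength, by summing linear inequalities over the voters. Our proof has the same form, and we borrow their example with distortion $\sqrt2$. Kempe \cite{Kempe} develops linear programming duality as a general method for metric distortion. In a different model of random voting, Goyal and Sarmasarkar \cite{GS} linearize a two-candidate fractional program, analyze it through its optimality conditions, and then apply concentration bounds. The number $\lambda$ in our key lemma is a Lagrange multiplier in this tradition. What we add is that the two-point elections supply it directly, without any program being solved, and that the one resulting inequality yields both theorems.

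\section{Preliminaries}

An election $\xi$ has finitely many voters and two candidates $\ell,r$, all located in a metric space. We scale the metric so that the candidates are at distance $1$. Let $a_i$ and $b_i$ be the distances from voter $i$ to $\ell$ and to $r$. The triangle inequality gives
\begin{equation}\label{tri}
|a_i-b_i|\le 1\le a_i+b_i .
\end{equation}

\begin{definition}
The social costs of the candidates are $\cost(\ell)=\sum_i a_i$ and $\cost(r)=\sum_i b_i$. A candidate of least social cost is optimal. The distortion of a candidate $c$ is $D(c)=\cost(c)/\min\{\cost(\ell),\cost(r)\}$.
\end{definition}

We assume that both costs are positive. Otherwise all voters sit on one candidate, who wins with certainty.

\subsection{Voting Behavior of Individuals}

Fix $\beta\in[0,1]$. Each voter supports the nearer candidate. Independently of the others, voter $i$ votes for that candidate with probability
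\[
p_i=\left(\frac{|a_i-b_i|}{a_i+b_i}\right)^{\beta},
\]
and abstains otherwise. We set $0^0=1$. An equidistant voter may be assigned to either candidate, which matters only when $\beta=0$. The candidate with more votes wins, and a fair coin settles ties.

On the line, $\ell$ is at $0$ and $r$ is at $1$. We need two of the regions of \cite{GLS}, namely $\regB=[0,1/2]$ and $\regD=[1,\infty)$. A voter in $\regB$ (taken to support $\ell$) or in $\regD$ votes with probability
\[
p(x)=(1-2x)^\beta\quad(x\in\regB),\qquad\qquad p(y)=(2y-1)^{-\beta}\quad(y\in\regD).
\]

\subsection{Expected Winner and Expected Distortion}

Let $\#c$ be the expected number of votes for $c$, that is, the sum of $p_i$ over the supporters of $c$. An \emph{expected winner} is a candidate maximizing $\#c$; in a tie both qualify. Let $D^*_\beta$ be the supremum, over all elections, of the distortion of an expected winner. If $\mathtt P_c$ is the probability that $c$ wins, the \emph{expected distortion} is
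\[
\bar D_\beta(\xi)=\PL\,D(\ell)+\PR\,D(r).
\]

The extremal election of \cite{GLS} for $\beta=1$ puts an irrational fraction of the voters at one point. Accordingly, in Section~\ref{sec:winner} we also allow \emph{weighted} elections, in which each voter has a nonnegative real multiplicity in all the sums above. We will see that this does not change $D^*_\beta$.

\section{Distortion of the Expected Winner}\label{sec:winner}

For $x\in\regB$ and $y\in\regD$, let $\xi_{x,y}$ be the weighted election with $p(y)$ voters at $x$ and $p(x)$ voters at $y$. Each candidate expects $p(x)p(y)$ votes, so $\ell$ is an expected winner. The ratio $\cost(\ell)/\cost(r)$ is the continuous function
\[
R(x,y)=\frac{p(y)\,x+p(x)\,y}{p(y)(1-x)+p(x)(y-1)} .
\]
At $x=1-1/\sqrt2$ and $y=1+1/\sqrt2$ (the example of \cite{AAZ}) we have $p(x)=p(y)$, and so $R=\sqrt2$. For $y\ge4$ we have $R\le y/(y-1)<\sqrt2$. By compactness of $\regB\times[1,4]$, the maximum
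\[
\Delta=\max_{x\in\regB,\ y\in\regD}R(x,y)
\]
exists, and $\Delta\ge\sqrt2$.

\begin{theorem}\label{thm:winner}
For every $\beta\in[0,1]$ we have $D^*_\beta=\Delta$. More precisely:
\begin{enumerate}
\item[(i)] In every election, weighted or not and in any metric space, an expected winner has distortion at most $\Delta$.
\item[(ii)] Equality holds in a weighted election on the line with voters at just two locations, $x\in\regB$ and $y\in\regD$.
\item[(iii)] Unweighted elections of this shape, with a unique expected winner, come arbitrarily close to $\Delta$.
\end{enumerate}
\end{theorem}

The idea is to put a price on a vote. Measured against the target $\Delta$, each expected vote for $\ell$ creates at least that much slack, and each expected vote for $r$ uses up at most that much. This gives the following lemma, which we prove in Section~\ref{sec:price}. We write $t^+=\max\{t,0\}$.

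\begin{lemma}\label{lem:key}
Every election, weighted or not and in any metric space, satisfies
\[
\cost(\ell)\le\Delta\cdot\big(\cost(r)+(\shR-\shL)^+\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:winner}]
For (i), name the candidates so that $\shL\ge\shR$. The lemma gives $\cost(\ell)\le\Delta\,\cost(r)$, and hence $D(\ell)\le\Delta$. For (ii), take $\xi_{x,y}$ at a maximizer of $R$.

For (iii), choose $x<1/2$ and $y$ with $R(x,y)$ as close to $\Delta$ as desired. Put $\lceil kp(y)+k^{2/3}\rceil$ voters at $x$ and $\lfloor kp(x)\rfloor$ voters at $y$. Then $\shL-\shR\ge k^{2/3}p(x)>0$, and $\cost(\ell)/\cost(r)\to R(x,y)$ as $k\to\infty$.
\end{proof}

\subsection{The Value of $D^*_\beta$}

This subsection evaluates $\Delta$ and is not used later. Put $u=1-2x$ and $w=2y-1$, and let $0<\delta<1$. For $u>0$, the inequality $R(x,y)\le(1+\delta)/(1-\delta)$ rearranges to $w^\beta(1-\delta w)\le(\delta+u)/u^\beta$. It therefore holds for all $x,y$ exactly when $F(\delta)\le G(\delta)$, where
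\[
F(\delta)=\max_{w\ge1}\,w^\beta(1-\delta w),\qquad
G(\delta)=\inf_{0<u\le1}\frac{\delta+u}{u^\beta}.
\]
As $F$ is nonincreasing and $G$ is strictly increasing, $F(\delta)=G(\delta)$ implies $D^*_\beta=(1+\delta)/(1-\delta)$.

For $\beta=0$ the equation reads $1-\delta=\delta$, so $D^*_0=3$. For $\beta=1$ and $\delta\le1/2$ it reads $1/(4\delta)=1+\delta$. Thus $\delta=(\sqrt2-1)/2$ and
\[
D^*_1=\frac{5+4\sqrt2}{7}\approx1.522,
\]
the value found in \cite{GLS}.

For $0<\beta<1$, the optima over all positive $w$ and $u$ are at $w=\beta/((1+\beta)\delta)$ and $u=\beta\delta/(1-\beta)$. The two optimal values agree when
\[
\delta=\Big(\frac{\beta^2}{1-\beta^2}\Big)^{\beta}\cdot\frac{1-\beta}{1+\beta}.
\]
This formula gives $D^*_\beta$ whenever these optima satisfy $w\ge1$ and $u\le1$. They do for $\beta=1/\sqrt2$, where $\delta=3-2\sqrt2$ and $D^*_\beta=\sqrt2$. Since $\Delta\ge\sqrt2$ for every $\beta$, this is the minimum.

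\subsection{The Price of a Vote}\label{sec:price}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Call $\Delta b_i-a_i$ the slack of voter $i$. A voter at the point $z$ of the line has slack $g(z)=\Delta|z-1|-|z|$. After clearing the denominator, $R(x,y)\le\Delta$ becomes
\begin{equation}\label{pair}
p(y)\,g(x)+p(x)\,g(y)\ge0\qquad(x\in\regB,\ y\in\regD).
\end{equation}
Let $\lambda$ be the infimum of $g(x)/p(x)$ over the points $x\in\regB$ with $p(x)>0$. Since $g\ge0$ on $\regB$ and $g(0)/p(0)=\Delta$, we have $0\le\lambda\le\Delta$. Moreover,
\begin{equation}\label{price}
g(x)\ge\lambda\,p(x)\quad(x\in\regB),\qquad\qquad g(y)\ge-\lambda\,p(y)\quad(y\in\regD).
\end{equation}
The first inequality is the definition of $\lambda$. For the second, divide \eqref{pair} by $p(x)$ and take the infimum over $x$.

Now consider any voter $i$ of the given election.
\begin{itemize}
\item Suppose she supports $\ell$. The point $x=a_i/(a_i+b_i)\in\regB$ has the same two distances as she has, divided by $a_i+b_i$. So $p(x)=p_i$, and by \eqref{tri} and \eqref{price},
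\[
\Delta b_i-a_i=(a_i+b_i)\,g(x)\ge\lambda p_i .
\]
\item Suppose she supports $r$. If $a_i=b_i$, her slack is nonnegative. Otherwise the point $y=a_i/(a_i-b_i)\in\regD$ has the same two distances as she has, divided by $a_i-b_i$. So $p(y)=p_i$, and by \eqref{tri} and \eqref{price},
\[
\Delta b_i-a_i=(a_i-b_i)\,g(y)\ge-\lambda p_i .
\]
\end{itemize}
Summing over the voters gives $\Delta\,\cost(r)-\cost(\ell)\ge\lambda(\shL-\shR)\ge-\Delta(\shR-\shL)^+$.
\end{proof}

\section{Expected Distortion}

From here on, elections are unweighted. If both candidates are optimal, the expected distortion is $1$, so we assume that exactly one is.

\begin{theorem}\label{thm:expected}
Let $\beta\in[0,1]$, and let $\xi$ be an election, in any metric space, whose non-optimal candidate expects $N>0$ votes. Then
\[
\bar D_\beta(\xi)\le\Big(1+\frac1{\sqrt N}\Big)D^*_\beta .
\]
In particular, for every $\alpha>0$, if $N\ge1/(4\alpha^2)$ then $\bar D_\beta(\xi)\le(1+2\alpha)D^*_\beta$.
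\end{theorem}

This contains Theorem 4.1 of \cite{GLS}, which asks that both candidates expect at least
\[
\phi(\alpha)=\frac{(\alpha+1)^3}{\alpha^2\,(\alpha-\sqrt{\alpha+1})^2}
\]
votes. Indeed, $|\alpha-\sqrt{\alpha+1}|\le\alpha+1$, so $\phi(\alpha)>1/\alpha^2$. For $\alpha=0.1$ the requirement falls from $148$ votes to $25$.

\begin{proof}
Let $r$ be optimal, and put $S=\cost(r)$ and $\mu=\shR-\shL$. If $\mu\le0$, then $\bar D_\beta(\xi)\le D(\ell)\le\Delta$. So let $\mu>0$.

Let $Z$ be the number of votes for $\ell$, minus the number for $r$, plus $\mu$. It has mean $0$ and variance $\sigma^2=\sum_ip_i(1-p_i)$. Candidate $\ell$ can win only if $Z\ge\mu$, so
\[
\mu\,\PL\le\mathbb E[Z^+]=\tfrac12\,\mathbb E|Z|\le\sigma/2 .
\]
Since $\beta\le1$ and $a_i+b_i\ge1$, every voter satisfies
\[
1-p_i\le1-\frac{a_i-b_i}{a_i+b_i}=\frac{2b_i}{a_i+b_i}\le2b_i .
\]
Hence $\sigma^2\le2S$. Also $N\le2S$, because every supporter of $\ell$ has $b_i\ge1/2$. Together these give $\mu\PL/S\le1/\sqrt{2S}\le1/\sqrt N$. By Lemma~\ref{lem:key},
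\begin{equation}\label{final}
\bar D_\beta(\xi)\le\PR+\PL\,\Delta\Big(1+\frac\mu S\Big)\le\PR+\PL\,\Delta+\frac{\Delta}{\sqrt N}.
\end{equation}
Finally, $\PR+\PL\Delta\le\Delta=D^*_\beta$.
\end{proof}

\subsection{A Tight Bound for Large Elections}

The constant $D^*_\beta$ cannot be lowered. In the elections used for Theorem~\ref{thm:winner}(iii), the expected lead of $\ell$ is at least $k^{2/3}p(x)$ and the variance is $O(k)$. By Chebyshev's inequality $\PL\to1$. So the expected distortion tends to $R(x,y)$, while both candidates expect more and more votes.

In the other direction, the error term can be removed for large $N$. We use a theorem of Jogdeo and Samuels \cite{JS}: a sum $Y$ of finitely many independent Bernoulli variables, not necessarily identically distributed, satisfies $\mathbb P(Y\le\lceil\mathbb EY\rceil)\ge1/2$.

\begin{corollary}
In Theorem~\ref{thm:expected}, if $N\ge187$ then $\bar D_\beta(\xi)\le D^*_\beta$.
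\end{corollary}

\begin{proof}
As before, let $r$ be optimal and $\mu>0$. Let $m$ be the number of supporters of $r$, and let $Y$ count the votes for $\ell$ together with the abstentions among these $m$ voters. Then $\mathbb EY=m-\mu<m$, so $\mathbb P(Y\le m)\ge1/2$. When $Y\le m$, candidate $r$ leads or ties, and so $\PR\ge1/4$. Now \eqref{final} gives
\[
\bar D_\beta(\xi)\le\Delta-\frac{\Delta-1}4+\frac\Delta{\sqrt N}.
\]
This is at most $\Delta$, because $\Delta\ge\sqrt2$ implies $4\Delta/(\Delta-1)\le4(2+\sqrt2)<\sqrt{187}$.
\end{proof}

\section{General Metric}

The bounds above already hold in every metric space. Theorem 5.1 of \cite{GLS} also compares individual elections, of any size, with elections on the line. We keep its construction and shorten the verification by using slacks.

\begin{theorem}
Let $\beta\in[0,1]$. For every election $\xi$ in a metric space there is an election $\xi'$ on the line with the same distribution of ballots, in which each candidate's distortion is at least as large. In particular, neither the distortion of the expected winner nor the expected distortion decreases.
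\end{theorem}

\begin{proof}
Let $r$ be optimal and put $t=D(\ell)\ge1$, so that $\sum_i(tb_i-a_i)=0$. If $tb_i-a_i\ge0$, place voter $i$ at $a_i/(a_i+b_i)$. This divides both of her distances by $a_i+b_i\ge1$. Otherwise $a_i>b_i$, and we place her at $a_i/(a_i-b_i)$. This divides both distances by $a_i-b_i\le1$.

Her voting behavior is unchanged in either case, and her term $tb_i-a_i$ does not increase. Thus $\cost(\ell)\ge t\,\cost(r)$ in $\xi'$. So $r$ is still optimal, and $\ell$ has distortion at least $t$.
\end{proof}

\section{Future Directions}

Two questions lie beyond the argument given here.
\begin{itemize}
\item Theorem~\ref{thm:expected} says little when $N$ is small, and we have not tried to optimize the constant $187$. What is the worst expected distortion as a function of $\beta$ and $N$?
\item Lemma~\ref{lem:key} prices the votes in a single pairwise contest. Can such prices be combined to give tight bounds for elections with abstention and three or more candidates?
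\end{itemize}

\end{document}
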